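# Nonlinear filters in topology optimization: which convex neighborhoods admit equally weighted O(n) summation with bounded coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** Density filters in topology optimization are evaluated by summing over a neighborhood of each element. For certain polytopes, this takes $O(n)$ operations on $n$ elements regardless of the filter radius, whereas the FFT handles any shape in $O(n\log n)$ operations. We determine all convex shapes that admit the $O(n)$ bound, for equal weights on a Cartesian grid and for linear algorithms with bounded coefficients, a class that contains both methods. These shapes are exactly the polytopes whose facets have integer normal vectors, and for them we give an algorithm that uses no subtractions. For every other convex shape, the cost per element tends to infinity with the radius $r$. For balls and other curved shapes it is of order $\log r$, so the FFT is optimal in this class. The key result is that a lattice convex neighborhood with $m$ vertices requires at least a constant times $\log m$ operations per element. We also find the order of the cost for balls when the weights in a boundary layer may be chosen freely in $[0,1]$.

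**Keywords** Topology optimization · Nonlinear filters · Moving sums · Computational complexity · Lattice polytopes

## 1 Introduction

Material distribution topology optimization goes back to Bendsøe and Kikuchi (1988). The design domain is divided into $n$ elements, and each element is assigned a density (Bendsøe and Sigmund 2003). A standard way to obtain a well-posed problem is to apply a *density filter*, which replaces each density by an average over a neighborhood (Bourdin 2001; Bruns and Tortorelli 2001). Nonlinear averages give sharper designs than linear ones (Sigmund 2007; Svanberg and Svärd 2013).

Wadbro and Hägg (2015) collected such filters in the class of *fW-mean filters*, and Hägg and Wadbro (2017) proved that the filtered minimum compliance problem has a solution. Since the filter radius is a physical length, the number of elements in a neighborhood grows under mesh refinement. Summation over the neighborhoods then becomes expensive. In the largest example of Hägg and Wadbro (2017), it is carried out nearly 24,000 times.

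These authors discuss two fast methods. Their own method adds and subtracts moving sums over polytopes such as octagons, and its cost is $O(n)$ independently of the radius. The FFT handles any shape at cost $O(n\log n)$ (Lazarov et al. 2016). They observe that their method becomes more expensive as the polytope becomes more complex, that both methods may suffer from round-off, and that the neighborhood shape is visible in the optimized designs. It is thus natural to ask whether a better algorithm could treat discs, balls, or arbitrarily round polytopes at a bounded cost per element.

Algorithms with bounded cost per element are classical for boxes (Crow 1984) and octagons (Glasbey and Jones 1997). For boxes, subtraction can be avoided (van Herk 1992; Gil and Werman 1993; see also Maslen and Rockmore 2025). The usual setting for lower bounds is that of linear algorithms with bounded coefficients, in which Morgenstern (1973) proved the FFT optimal for the unnormalized Fourier transform. Closest to our question is the work of Chazelle (1997, 1998), who constructed systems of $n$ points and $n$ boxes, or half-planes, whose sums require order $n\log\log n$, respectively $n\log n$, additions and subtractions. Bürgisser and Lotz (2004) obtained an $n\log n$ bound for convolution with a variable kernel, and Khanipov (2018) studied sums along digital lines without subtraction. We know of no earlier result that decides the question for a prescribed convex shape.

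Our main result is Theorem 1 in Section 2. For equal weights, Cartesian grids, and bounded coefficients, it characterizes the convex shapes that can be filtered in $O(n)$ operations. It rests on Theorem 2, a lower bound in terms of the number of vertices, which is proved in Section 3. Section 4 completes the proof of Theorem 1 and contains the subtraction-free algorithm. Section 5 treats balls whose boundary is only approximately resolved.

## 2 Characterization of the convex shapes that admit O(n) filtering

Let $d\ge2$, and identify the elements with the points of $\Lambda=\{1,\dots,N\}^d$, so that $n=N^d$. A *stencil* is a finite nonempty set $S\subset\mathbb Z^d$. Whenever a stencil is used on $\Lambda$, we assume that $S\subset[-N/4,N/4]^d$. Its neighborhood matrix $G$ is defined by

$$(Gu)_x=\sum_{y\in(x+S)\cap\Lambda}u_y,\qquad x\in\Lambda. \tag{1}$$

If $0\in S$, the equally weighted *fW*-mean filter is $F(\rho)=f^{-1}(D^{-1}Gf(\rho))$. Here, the invertible function $f$ acts elementwise, and $D$ is the diagonal matrix of row sums of $G$. Only the product with $G$ couples different elements, and it is the cost of this product that we study.

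Fix $\lambda\ge1$. An *algorithm* starts from the variables $u_y$ and performs a fixed sequence of steps

$$z=\alpha z'+\beta z'',\qquad \alpha,\beta\in\mathbb C,\quad |\alpha|,|\beta|\le\lambda, \tag{2}$$

where $z'$ and $z''$ are inputs or earlier results. We denote by $\kappa(S,N)$ the least number of steps needed to compute all sums (1), divided by $n$.

*Remark 1* Moving sums and FFT-based filtering both have the form (2) with $\lambda=1$; see Section 4.3 for the latter. Our lower bounds also hold for arbitrarily large coefficients if the cancellation in each step is bounded. Let $\|z\|$ be the largest modulus of a coefficient of the linear form $z$, and suppose that $\|\alpha z'\|,\|\beta z''\|\le\lambda\|z\|$ in every step of an algorithm for $G$ or $D^{-1}G$. Dividing each form by its norm then gives an algorithm of the form (2) for $G$. This covers all algorithms with nonnegative coefficients.

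A *shape* is a compact convex set $K\subset\mathbb R^d$ with the origin in its interior. Its stencil of radius $r\ge2$ is

$$S_r=rK\cap\mathbb Z^d .$$

We call $K$ a *rational polytope* if it is a polytope and each facet has a normal vector in $\mathbb Z^d$. The vertices need not be rational. We call $K$ *curved* if its orthogonal projection onto some two-dimensional plane has a boundary arc of class $C^2$ with nonzero curvature. Balls, ellipsoids, circular cylinders, and circular cones are curved.

**Theorem 1** *Let $K$ be a shape, and consider algorithms of the form (2).*

*(a) If $K$ is a rational polytope, then $\kappa(S_r,N)\le C$, where $C$ depends only on $K$. This bound is attained by an algorithm that uses only additions.*

*(b) If $K$ is not a rational polytope, then $\inf_N\kappa(S_r,N)\to\infty$ as $r\to\infty$.*

*(c) If $K$ is curved, then $c\log r\le\kappa(S_r,N)\le C\log r$ for all sufficiently large $r$, where $c,C>0$ depend only on $K$ and $\lambda$.*

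Under mesh refinement with a fixed physical radius, $r$ is proportional to $n^{1/d}$. Part (c) then gives a total cost of order $n\log n$.

The lower bounds follow from a statement about individual stencils. We say that $S$ is *lattice convex* if $S=\operatorname{conv}(S)\cap\mathbb Z^d$, and we write $m(S)$ for the number of vertices of $\operatorname{conv}(S)$. We also need a finer count. Put $M=2d^2$, and define

$$H(S)=\{x\in S: x\text{ is a vertex of }\operatorname{conv}(S\cap(x+M\mathbb Z^d))\},\qquad h(S)=|H(S)|.$$

Every vertex of $\operatorname{conv}(S)$ belongs to $H(S)$.

**Theorem 2** *There is a constant $c>0$, depending only on $d$ and $\lambda$, such that every lattice convex stencil satisfies*

$$\kappa(S,N)\ge c\log h(S)\ge c\log m(S). \tag{3}$$

*Remark 2* Sensitivities require products with $G^T$, which is the neighborhood matrix of $-S$. Both theorems therefore apply to sensitivity evaluation as well.

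*Remark 3* The square and the octagon are the only regular polygons that can be oriented so that part (a) applies. Suppose that a regular $k$-gon has adjacent normals $a,a'\in\mathbb Z+i\mathbb Z$. Then $e^{\pm4\pi i/k}=a'\bar a/(\bar a'a)$ is a root of unity in $\mathbb Q(i)$. Its fourth power is therefore one, so $k$ divides 8.

## 3 A lower bound in terms of the number of vertices

In this section, $C$ denotes constants that depend only on $d$. We write $e(\theta)=e^{2\pi i\theta}$, and all integrals are over $\mathbb R^d/\mathbb Z^d$. For a stencil $S$, let

$$E_S(\xi)=\sum_{x\in S}e(x\cdot\xi),\qquad \varphi_S=\tfrac12\log(1+|E_S|^2),$$

$$\mu(S)=\int\varphi_S,\qquad \mu_2(S)=\int\varphi_S^2 .$$

We first bound $\mu$ in terms of the cost. Next, we bound the number of vertices in terms of $\mu$ and $\mu_2$. Finally, we use convexity to eliminate $\mu_2$.

### 3.1 From operation counts to an integral

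The following lemma is a form of the determinant argument of Morgenstern (1973).

**Lemma 1** *If an algorithm with $s$ steps computes an $n\times n$ matrix $G$ with singular values $\sigma_l$, then*

$$\sum_l\log(1+\sigma_l^2)\le n\log4+2s\log(2\lambda). \tag{4}$$

*Moreover, every stencil satisfies*

$$\mu(S)\le\log2+2^d\kappa(S,N)\log(2\lambda). \tag{5}$$

*Proof* Form the matrix whose rows are the coefficient vectors of the inputs and of the results computed so far. Initially, its minors have modulus at most one. By linearity in the new row, each step increases the largest modulus by at most a factor $2\lambda$. The Cauchy–Binet formula gives

$$\det(I+G^*G)=\sum_{|X|=|Y|}|\det G_{XY}|^2\le4^n(2\lambda)^{2s},$$

where $X$ and $Y$ range over sets of rows and columns. This is (4).

An algorithm for (1) produces sums that are not truncated by $\Lambda$ on a cube of side $N'=N-2\lfloor N/4\rfloor\ge N/2$. Hence, $k^d$ translated copies of it compute the periodic sums on $(\mathbb Z/kN'\mathbb Z)^d$. The singular values of the periodic matrix are $|E_S(b/(kN'))|$, where $b\in\{1,\dots,kN'\}^d$. Apply (4) to this matrix, divide by $2(kN')^d$, and let $k\to\infty$. The Riemann sums on the left converge to $\mu(S)$, which proves (5). □

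### 3.2 Vertices and Fourier coefficients

The next lemma does not require convexity. Its proof combines the outer functions of Helson and Lowdenslager (1958) with a sampling argument of Dudley (1978).

**Lemma 2** *Every stencil satisfies*

$$\log m(S)\le C\bigl(1+\mu(S)+\log(1+\mu_2(S))\bigr). \tag{6}$$

*Proof* We suppress the argument $S$ and assume that $m\ge2$. The function $\varphi$ is real and smooth, so its Fourier series $\sum_k\hat\varphi(k)e(k\cdot\xi)$ converges absolutely.

Call $\nu\in\mathbb R^d$ *generic* if $\nu\cdot k\ne0$ for all nonzero $k\in\mathbb Z^d$. For each vertex $v$, choose a generic $\nu_v$ such that $v$ minimizes $\nu_v\cdot x$ over $S$. Define

$$\gamma_v(\xi)=\mu+2\sum_{\nu_v\cdot k>0}\hat\varphi(k)e(k\cdot\xi),\qquad \Phi_v=E_S\exp(-\gamma_v).$$

Since $\operatorname{Re}\gamma_v=\varphi$, we have $|\Phi_v|\le1$. Expanding the exponential shows that $\exp(-\gamma_v)$ has constant term $e^{-\mu}$ and that all its other frequencies satisfy $\nu_v\cdot k>0$. Since $\nu_v\cdot(v-x)<0$ for $x\in S\setminus\{v\}$, it follows that

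$$\hat\Phi_v(v)=e^{-\mu}. \tag{7}$$

We say that $k$ *separates* the vertices $v$ and $w$ if $\nu_v\cdot k$ and $\nu_w\cdot k$ have opposite signs. Let $\delta(v,w)$ be the sum of $|\hat\varphi(k)|^2$ over all such $k$. The functions $\gamma_v$ and $\gamma_w$ have the same real part, so $|\Phi_v-\Phi_w|\le|\gamma_v-\gamma_w|$. By Parseval's identity,

$$\|\Phi_v-\Phi_w\|_{L^2}^2\le4\delta(v,w). \tag{8}$$

Call a pair of vertices *far* if $\delta(v,w)>e^{-2\mu}/16$. Draw $J=\lceil32\mu_2e^{2\mu}\log m\rceil$ independent frequencies from the probability distribution $|\hat\varphi(k)|^2/\mu_2$. The probability that none of them separates a given far pair is at most $m^{-2}$. Thus, some choice of $J$ frequencies separates every far pair. The hyperplanes orthogonal to the nonzero ones divide $\mathbb R^d$ into at most $(J+1)^d$ open cells.

Fix a vertex $w$. If $\nu_v$ lies in the same cell as $\nu_w$, then (7) and (8) give $|\hat\Phi_w(v)|\ge e^{-\mu}/2$. By Bessel's inequality, this holds for at most $4e^{2\mu}$ points $v$. Consequently,

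$$m\le4e^{2\mu}\bigl(2+32\mu_2e^{2\mu}\log m\bigr)^d .$$

Taking logarithms and using $d\log(1+\log m)\le\frac12\log m+C$ yields (6). □

### 3.3 A moment bound for convex stencils

The trivial estimate $|E_S|\le|S|$ is too weak for Theorem 2, since a stencil may be arbitrarily large compared with its number of vertices. The following estimate does not involve the size of the stencil.

**Lemma 3** *Let $S$ be lattice convex, and let $p=1/(2d+2)$. Then*

$$\int|E_S|^p\le C\,h(S)^C. \tag{9}$$

The proof uses the regions of Macbeath (1952), their relation to caps (Ewald et al. 1970), and dyadic cells like those of Hayes and Larman (1983). We need two classical facts (see Schneider 2014). Minkowski's theorem states that a convex body $\Pi\subset\mathbb R^d$ with centroid $a$ satisfies $a-(\Pi-a)/d\subset\Pi$. John's theorem states that for every norm $\|\cdot\|$ on $\mathbb R^d$, there is a Euclidean norm between $\|\cdot\|$ and $\sqrt d\,\|\cdot\|$.

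*Proof* Write $H=H(S)$ and $h=h(S)$. Let $P=\operatorname{conv}(S)+[-\epsilon,\epsilon]^d$, with $\epsilon>0$ so small that $P\cap\mathbb Z^d=S$. This polytope has at most $2^dh$ vertices. Hence,

$$P=\{x:\ell_i(x)\ge0,\ i=1,\dots,q\},\qquad q\le Ch^d,$$

with nonconstant affine functions $\ell_i$. For $x$ in the interior of $P$, define the norm

$$\|y\|_x=\max_i\frac{|\ell_i(x+y)-\ell_i(x)|}{\ell_i(x)} .$$

Its unit ball is $\{y:x\pm y\in P\}$. For $x\in S$, put

$$t(x)=1\big/\min\{\|y\|_x:y\in\mathbb Z^d\setminus\{0\}\}.$$

Comparing volumes of disjoint balls of radius $1/(2t(x))$, we find that

$$\#\{y\in\mathbb Z^d:\|y\|_x\le b\}\le(1+2b\,t(x))^d\qquad(b>0). \tag{10}$$

*Step 1: points with small $t$ belong to $H$.* For $x\in S$, let $a_x$ be the centroid of the polar body $\Pi$ of $P-x$. We claim that

$$z\in P,\quad a_x\cdot(z-x)\ge0\quad\Longrightarrow\quad\|z-x\|_x\le d. \tag{11}$$

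Put $y=z-x$. For every $b\in\Pi$, Minkowski's theorem gives $(a_x-(b-a_x)/d)\cdot y\le1$, and thus $-b\cdot y/d\le1$. Therefore, $-y/d\in P-x$. By convexity, also $y/d\in P-x$, which proves (11).

Suppose that $t(x)<2d$. Every $z\ne x$ in $x+M\mathbb Z^d$ then has $\|z-x\|_x\ge M/t(x)>d$. By (11), $x$ is the unique maximizer of $a_x\cdot z$ on $S\cap(x+M\mathbb Z^d)$. Hence,

$$t(x)<2d\quad\Longrightarrow\quad x\in H. \tag{12}$$

*Step 2: every point is an affine combination of points of $H$.* Fix $x\in S$, and let

$$Y=\{z\in S\cap(x+d\mathbb Z^d):a_x\cdot(z-x)\ge0\}.$$

Order $\mathbb Z^d$ by the value of $a_x\cdot z$, breaking ties lexicographically. This order is translation invariant. Let $w_0$ be the largest point of $Y$, and let $w_j$ be the largest point of $Y$ outside the affine hull of $w_0,\dots,w_{j-1}$. The process ends with an affine basis $w_0,\dots,w_k$ of the affine hull of $Y$, where $k\le d$.

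We claim that $t(w_j)<2d$. Otherwise, $w_j\pm2dy\in P$ for some nonzero integer vector $y$, which we may take to be positive in the order. Then $w_j+dy$ and $w_j+2dy$ lie in $Y$ and are larger than $w_j$. This is impossible for $j=0$. For $j>0$, both points must lie in the affine hull of $w_0,\dots,w_{j-1}$, and then so does $w_j$, a contradiction. Thus, all $w_j$ belong to $H$ by (12).

Consider any $k$-simplex with vertices $z_0,\dots,z_k\in Y$, and put $y_j=(z_j-z_0)/d\in\mathbb Z^d$. The absolute determinant of $y_1,\dots,y_k$, in a basis of the lattice $\mathbb Z^d\cap\operatorname{span}(Y-x)$, equals the number of integer points in

$$z_0+\Bigl\{\sum_j\theta_jy_j:0\le\theta_j<1\Bigr\}.$$

This set lies in the simplex because $k\le d$. By (10) and (11), the determinant is therefore at most $(1+2d\,t(x))^d$. Since $x\in Y$, Cramer's rule gives integers $b_j$ and $b\ge1$ such that

$$x=\sum_{j=0}^k\frac{b_j}{b}\,w_j,\qquad\sum_{j=0}^kb_j=b,\qquad|b_j|,\,b\le(1+2d\,t(x))^d. \tag{13}$$

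*Step 3: counting dyadic cells.* The *signature* of $x\in S$ is the vector $(\lfloor\log_2\ell_i(x)\rfloor)_{i=1}^q$. We claim that, for each integer $l\ge0$,

$$\#\{\text{signatures of points }x\in S\text{ with }t(x)\le2^l\}\le Ch^C(1+l)^d. \tag{14}$$

Put $B=(1+2^{l+1}d)^d$. We use an observation related to a lemma of Goemans (see Radzik 1992). For fixed $\omega\in\mathbb R^{d+1}$, the nonzero values $|\omega\cdot\beta|$, where $\beta$ is an integer vector in $[-B,B]^{d+1}$, lie in at most $d+1$ intervals of the form $[\alpha,CB^{d+1}\alpha]$.

To see this, choose such integer vectors $\beta_1,\dots,\beta_{d+1}$ successively, each minimizing $|\omega\cdot\beta|$ outside the span of its predecessors. The minima $\alpha_j$ are nondecreasing. Let $j$ be the first index for which $\beta\ne0$ lies in the span of $\beta_1,\dots,\beta_j$. Then $|\omega\cdot\beta|\ge\alpha_j$. By Cramer's rule, the coordinates of $\beta$ in this basis have modulus at most $j!B^j$, so $|\omega\cdot\beta|\le CB^{d+1}\alpha_j$.

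Apply the observation with $\omega=(\ell_i(w_0),\dots,\ell_i(w_d))$ for each tuple $(w_0,\dots,w_d)\in H^{d+1}$, padding (13) with zero coefficients if necessary. It follows that $\lfloor\log_2\ell_i(x)\rfloor$ takes at most $Ch^{d+1}(1+l)$ values on the points with $t(x)\le2^l$. The signature of such a point is therefore determined by its membership in at most $Q=Cqh^{d+1}(1+l)$ half-spaces of the form $\ell_i\ge2^j$. A system of $Q$ half-spaces in $\mathbb R^d$ has at most $CQ^d$ membership patterns. This proves (14).

*Step 4: a partition of unity.* Choose centers $x_1,x_2,\dots\in S$ successively, for as long as possible, subject to

$$\|x_j-x_i\|_{x_i}>1/(4\sqrt d)\qquad\text{for all }i<j.$$

Call two interior points of $P$ *comparable* if, for each $i$, their values of $\ell_i$ differ by at most a factor three. Their norms then differ by at most the same factor. The centers comparable to a given point $z$ lie within distance 2 of $z$ in the norm $\|\cdot\|_z$, and their mutual distances in this norm exceed $1/(12\sqrt d)$. Hence, there are at most $C$ of them. In particular, at most $C$ centers share a signature.

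Take a fixed smooth radial cutoff in the Euclidean norm provided by John's theorem for $\|\cdot\|_{x_j}$. This gives a function $\chi_j:\mathbb R^d\to[0,1]$ that equals one where $\|z-x_j\|_{x_j}\le1/(4\sqrt d)$, vanishes where $\|z-x_j\|_{x_j}\ge1/2$, and satisfies

$$|(y\cdot\nabla)^k\chi_j|\le C\|y\|_{x_j}^k\qquad(k\le d+1).$$

Put $\Psi_j=\chi_j\prod_{i<j}(1-\chi_i)$. The sum $\sum_j\Psi_j=1-\prod_j(1-\chi_j)$ equals one on $S$ and zero outside $P$. Thus,

$$E_S=\sum_jE_j,\qquad E_j(\xi)=\sum_{z\in\mathbb Z^d}\Psi_j(z)e(z\cdot\xi).$$

If the supports of $\chi_i$ and $\chi_j$ meet, then $x_i$ and $x_j$ are comparable. Only $C$ factors therefore affect $\Psi_j$, and the product rule gives $|(y\cdot\nabla)^{d+1}\Psi_j|\le C\|y\|_{x_j}^{d+1}$.

Write $t=t(x_j)$. By (10), the support of $\Psi_j$ contains at most $(1+t)^d$ integer points. If $t<1$, this gives $|E_j|\le C$. If $t\ge1$, choose an integer vector $y$ with $\|y\|_{x_j}=1/t$ and sum by parts $d+1$ times along $y$. The result is

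$$|1-e(y\cdot\xi)|^{d+1}|E_j(\xi)|\le C(1+t)^dt^{-d-1}\le C/t.$$

The integral of $|1-e(y\cdot\xi)|^{-1/2}$ is finite and is the same for all nonzero integer vectors $y$. In both cases, therefore, $\int|E_j|^p\le C(1+t)^{-p}$. Since $p<1$, grouping the centers by the size of $t$ and using (14) gives

$$\int|E_S|^p\le\sum_j\int|E_j|^p\le Ch^C\sum_{l\ge0}(1+l)^d2^{-pl}\le Ch^C.\qquad\square$$

### 3.4 Proof of Theorem 2

We may assume that $|S|\ge2$. By Lemma 3, $I=\int e^{p\varphi_S}\le Ch^C$, where $h=h(S)$. Let $\psi$ be the positive part of $\varphi_S-p^{-1}\log I$. Then $\psi^2\le2p^{-2}e^{p\varphi_S}/I$, and hence

$$\mu_2(S)\le C(1+\log h)^2. \tag{15}$$

By the definition of $h$, some set $S'=S\cap(a+M\mathbb Z^d)$ has $m(S')\ge h/M^d$. Moreover,

$$E_{S'}(\xi)=M^{-d}\sum_{b\in\{0,\dots,M-1\}^d}e(-a\cdot b/M)\,E_S(\xi+b/M).$$

Thus, $\varphi_{S'}(\xi)\le\max_b\varphi_S(\xi+b/M)$, which gives $\mu(S')\le M^d\mu(S)$ and $\mu_2(S')\le M^d\mu_2(S)$. Lemma 2 for $S'$ and (15) now yield

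$$\log h\le C\bigl(1+\mu(S)+\log(1+\log h)\bigr).$$

Absorbing the last term, we obtain

$$\log h\le C(1+\mu(S)). \tag{16}$$

At least $n/2^d$ of the sums (1) are distinct linear forms with two or more terms, so $\kappa(S,N)\ge2^{-d}$. Together with (5) and (16), this proves (3). □

*Remark 4* Estimates (15) and (16) show that $1+\mu(S)$ and $1+\log h(S)$ agree up to factors that depend only on $d$. Theorem 2 thus gives the full strength of the determinant bound (5) for every lattice convex stencil.

## 4 Evaluation of filters over scaled shapes

We now prove Theorem 1. Constants may depend on $K$ and, in lower bounds, on $\lambda$. Since the origin is interior to $K$, our standing assumption on the stencil implies that $r\le CN$.

### 4.1 Rational polytopes without subtraction

The algorithm extends the block method of van Herk (1992) and Gil and Werman (1993). It uses the standard decomposition of the integer points in a rational cone (Barvinok and Pommersheim 1999).

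*Proof of Theorem 1(a)* For a vertex $v$ of $K$, let $\mathcal C_v$ be the cone generated by $K-v$. Let $U_v$ be the open set on which all facet inequalities that are inactive at $v$ hold strictly. Within $U_v$, the sets $K$ and $v+\mathcal C_v$ coincide. The sets $U_v$ cover $K$. By compactness, there is a $\delta>0$ such that every set of diameter less than $\delta$ either misses $K$ or lies in some $U_v$.

Divide $\mathbb Z^d$ into cubic blocks of side $L=\lfloor\delta r/\sqrt d\rfloor$. If $L=0$, then $r$ is bounded and direct summation suffices. Otherwise, each neighborhood $x+rK$ meets at most $C$ blocks. For each such block $Q$, there is a vertex $v$ with

$$Q\cap(x+rK)=Q\cap(x+rv+\mathcal C_v). \tag{17}$$

The cone $\mathcal C_v$ is pointed and rational. Fix a partition of it into finitely many relatively open simplicial cones, including $\{0\}$, with integer generators. Consider one of these cones, with generators $y_1,\dots,y_k$. The integer points in its translate by $x+rv$ form the disjoint union of the sets

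$$z+\mathbb N_0y_1+\dots+\mathbb N_0y_k, \tag{18}$$

where $z$ ranges over the integer points of $x+rv+\{\sum_j\theta_jy_j:0<\theta_j\le1\}$. There are at most $C$ such points $z$, all within distance $Cr$ of $Q$.

It remains to tabulate the sums of $u$ over the intersections of $Q$ with the sets (18). Let $A$ be a box of side $C'r$ concentric with $Q$. Put $T_0=u$ on $Q\cap\Lambda$ and $T_0=0$ elsewhere. For $j=1,\dots,k$, compute

$$T_j(z)=T_{j-1}(z)+T_j(z+y_j),\qquad z\in A\cap\mathbb Z^d, \tag{19}$$

in order of decreasing $z\cdot y_j$, with $T_j=0$ outside $A$.

Suppose that $z$ is within distance $Cr$ of $Q$ and that $z+\sum_jb_jy_j\in Q$ with $b_j\in\mathbb N_0$. By linear independence, the $b_j$ are uniquely determined and are $O(r)$. For sufficiently large $C'$, all intermediate points thus lie in $A$. Hence, $T_k(z)$ is the required sum, with each term included exactly once.

The tables cost $O(r^d)$ additions per block, and $O(n/r^d)$ blocks meet $\Lambda$. By (17) and (18), each output is a sum of at most $C$ table entries. □

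*Remark 5* Each input passes through at most $Cr$ additions on its way to an output. For nonnegative inputs and unit round-off $\epsilon$, the relative error in every sum is therefore at most $(1+\epsilon)^{Cr}-1$, barring overflow and underflow. This bound does not depend on the spread of the values $f(\rho_y)$, which is large for $f(\rho)=e^{\beta\rho}$ with large $\beta$ and for $f(\rho)=(\rho+\alpha)^{-1}$ with small $\alpha$. Replacing addition by the maximum or minimum, and zero by the corresponding neutral element, gives exact max and min filters at the same cost.

### 4.2 All other convex shapes

*Proof of Theorem 1(b)* Each $S_r$ is lattice convex. By Theorem 2, it suffices to show that $h(S_r)\to\infty$.

Choose $C$ so that $CK$ contains the ball of radius $\sqrt d$ about the origin. For $r>C$, any unit lattice cube that meets $(r-C)K$ lies in $rK$. Thus,

$$(r-C)K\subset\operatorname{conv}(S_r)\subset rK. \tag{20}$$

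A Hausdorff limit of polytopes with a bounded number of vertices is a polytope. If $K$ is not a polytope, (20) therefore implies that $m(S_r)\to\infty$.

Now let $K$ be a polytope with a facet whose inward normal $a$ is not a multiple of an integer vector. Let $v$ be a vertex of this facet, and let $\mathcal C$ be the cone generated by $K-v$. Given any sequence $r_j\to\infty$, write $r_jv=z_j+w_j$ with $z_j\in M\mathbb Z^d$ and $w_j\in[0,M)^d$. After passing to a subsequence, $w_j\to w$, and the indicator functions of $S_{r_j}-z_j$ converge pointwise to that of a set $S_\infty$. This set satisfies

$$\mathbb Z^d\cap\operatorname{int}(w+\mathcal C)\subset S_\infty\subset w+\mathcal C.$$

The integer points on the hyperplane $a\cdot(x-w)=0$, if there are any, form a coset of a lattice of rank less than $d$. They meet at most $M^{d-1}$ residue classes modulo $M$. Choose a class $A$ that they do not meet, and put $X=S_\infty\cap A$. Then $a\cdot(x-w)>0$ on $X$.

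We claim that the infimum of $a\cdot(x-w)$ over $X$ is zero. The subgroup $a\cdot M\mathbb Z^d$ of $\mathbb R$ is not cyclic and is therefore dense. Given $\epsilon>0$, we can thus choose $x_0\in A$ with $0<a\cdot(x_0-w)<\epsilon$. Let $y$ lie in the relative interior of the facet $\mathcal C\cap a^\perp$. By Dirichlet's approximation theorem, there are $\tau_k\to\infty$ and $y_k\in M\mathbb Z^d$ with $|y_k-\tau_ky|\to0$. For large $k$, the point $x=x_0+y_k$ still satisfies $0<a\cdot(x-w)<\epsilon$. It also satisfies all other facet inequalities of $w+\mathcal C$ strictly, so it belongs to $X$. This proves the claim, and the infimum is not attained.

Take generic vectors $\nu_k\to a$ in the interior of the dual cone of $\mathcal C$. Each $\nu_k\cdot x$ has bounded sublevel sets on $w+\mathcal C$ and hence a unique minimizer $x_k$ on $X$. Infinitely many of the $x_k$ are distinct, since a point that occurred infinitely often would minimize $a\cdot x$ on $X$.

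Fix $k$. The points of $w_j+\mathcal C$ with $\nu_k\cdot x\le\nu_k\cdot x_k$ lie in a bounded set independent of $j$. On this set, $S_{r_j}-z_j$ eventually coincides with $S_\infty$. Hence, $x_k+z_j\in H(S_{r_j})$ for all large $j$, and so $h(S_{r_j})\to\infty$. Since the original sequence was arbitrary, $h(S_r)\to\infty$. □

### 4.3 Curved shapes and the FFT

*Proof of Theorem 1(c)* Consider a stencil $S\subset[-R,R]^d$, where $R$ is an integer with $1\le R\le CN$. Let $L\in[4R,8R)$ be a power of two. A periodic convolution on a cube of side $L$ supplies the sums (1) on a cube of side at least $L/2$. It consists of two unnormalized FFTs, whose coefficients have modulus one, and a multiplication by values of $E_S/L^d$, which have modulus at most one. Covering $\Lambda$ by such cubes gives an algorithm of the form (2) with

$$O(n\log(2R)) \tag{21}$$

steps. This proves the upper bound.

For the lower bound, let $K_2$ be the planar projection in the definition of a curved shape. Let $\sigma(\theta)$ be its support function in the direction $n_\theta=(\cos\theta,\sin\theta)$. On some interval of length less than one, $\sigma$ is $C^2$ and the radius of curvature $\sigma+\sigma''$ is at least $c>0$. By (20), for each $\theta$, some vertex of $r^{-1}\operatorname{conv}(S_r)$ has a projection $z\in K_2$ with $z\cdot n_\theta\ge\sigma(\theta)-C/r$.

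Suppose that one vertex serves two angles $\theta\pm\Delta$ in this interval. Since $n_{\theta-\Delta}+n_{\theta+\Delta}=2\cos\Delta\;n_\theta$, we obtain

$$\frac{2C}{r}\ge\sigma(\theta-\Delta)+\sigma(\theta+\Delta)-2\cos\Delta\;\sigma(\theta)=\int_{-\Delta}^{\Delta}\sin(\Delta-|\tau|)\,(\sigma+\sigma'')(\theta+\tau)\,d\tau\ge c'\Delta^2 .$$

Each vertex thus serves a set of angles of diameter $O(r^{-1/2})$. Hence, $m(S_r)\ge c\sqrt r$, and Theorem 2 completes the proof. □

*Remark 6* Suppose that $S$ is lattice convex and that its convex hull lies between two concentric balls whose radii have ratio $1-\epsilon$. The last argument gives $m(S)\ge c\,\epsilon^{-1/2}$, so $\kappa(S,N)\ge c\log(1/\epsilon)$ for small $\epsilon$. No sequence of lattice convex stencils can therefore approach isotropy at a bounded cost per element in the model (2).

## 5 Balls with a boundary layer

Theorem 1 concerns exact neighborhoods. One may ask whether the logarithm disappears if the elements near the boundary are treated freely. Let $\eta$ be an integer with $1\le\eta\le r$, and let $N\ge8r$. We call a matrix $G=[g_{xy}]$, indexed by $\Lambda$, *admissible* if $0\le g_{xy}\le1$ and

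$$g_{xy}=1\ \text{ for }|x-y|\le r,\qquad g_{xy}=0\ \text{ for }|x-y|>r+\eta .$$

The weights in the layer may vary from one neighborhood to another.

**Theorem 3** *The least number of steps (2) needed to compute some admissible matrix lies between two positive constants times*

$$n\bigl(1+\eta^{-d}\log(r/\eta)\bigr). \tag{22}$$

*The constants depend only on $d$ and $\lambda$.*

In particular, an $O(n)$ algorithm exists precisely when $\eta$ is at least of order $(\log r)^{1/d}$. The lower bound follows the spectral approach of Chazelle (1998), with Fourier estimates of the kind used in discrepancy theory (Beck 1987).

*Proof* For the upper bound, put $b=\lceil\eta/(2\sqrt d)\rceil$ and $k(x)=\lfloor x/b\rfloor$, taken componentwise. Set $g_{xy}=1$ if $b|k(x)-k(y)|\le r+\eta/2$, and $g_{xy}=0$ otherwise. This matrix is admissible because $\sqrt d\,(b-1)\le\eta/2$. We compute it by summing over blocks of side $b$ and applying (21) on the grid of blocks.

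For the lower bound, let an algorithm with $s$ steps compute an admissible $G$. Every input must be used, so $s\ge n/2$. We may therefore assume that $r/\eta$ is large.

Keep the rows $x$ for which all integer points within distance $2r$ of $x$ belong to $\Lambda$. There are at least $n/2^d$ of them. Extend these rows by zero to $y\in\mathbb Z^d$, and define

$$A_{xy}=g_{xy}-g_{x,\,y+\eta e_1},$$

where $e_1$ is the first coordinate vector. The singular values satisfy $\sigma_l(A)\le2\sigma_l(G)$. The entries of $A$ have modulus at most one and vanish unless $r-\eta<|y-x|\le r+2\eta$. Hence,

$$\sum_l\sigma_l(A)^2\le Cn\eta r^{d-1}. \tag{23}$$

Choose a smooth $\chi\ge0$ on $\mathbb R^{d-1}$, supported in $|w|<1/2$ and equal to one for $|w|\le1/4$. Choose a real $\psi\in C_c^\infty(\mathbb R)$ that equals one on $[-2,2]$ and has vanishing moments of orders $0,\dots,d-1$. For $z=(z_1,z')$, put $\phi=\sqrt{r^2-|z'|^2}$ and

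$$T(z)=\chi(z'/r)\,\psi\bigl((z_1-\phi)/\eta\bigr),$$

with $T(z)=0$ for $|z'|\ge r/2$. Since $r/\eta$ is large, $z_1\ge0$ on the support of $T$.

Fix a retained row $x$ and an integer vector $z'$ with $|z'|<r/2$. Then $g_{x,x+z}=1$ for $0\le z_1\le\phi$, and $g_{x,x+z}=0$ for $z_1>\phi+2\eta$. On the half-line $z_1\ge0$, the entry $A_{x,x+z}$ thus vanishes unless $\phi-\eta<z_1\le\phi+2\eta$. On this range, the factor $\psi$ equals one, and the sum of the entries telescopes to $\eta$. Summing over $z'$ and $x$ gives

$$\sum_{x,y}A_{xy}T(y-x)\ge cn\eta r^{d-1}. \tag{24}$$

Next, we bound the norm of convolution with $T$ on $\ell^2(\mathbb Z^d)$. The Fourier transform of $T$ on $\mathbb R^d$ is $\eta r^{d-1}\hat\psi(\eta\theta)J(r\theta,r\zeta)$, where

$$J(\theta,\zeta)=\int_{\mathbb R^{d-1}}\chi(w)\,e\bigl(-\theta\sqrt{1-|w|^2}-\zeta\cdot w\bigr)\,dw .$$

The Fourier transform of a smooth density on the unit sphere decays with exponent $(d-1)/2$ (Stein 1993, Chapter VIII), so $|J|\le C|\theta|^{-(d-1)/2}$. For $|\zeta|\ge2|\theta|$, the phase has no stationary point, and integration by parts gives $|J|\le C|\zeta|^{-d}$. Splitting the sum at $|\zeta|=2|\theta|+1$, we find, for $\theta\ne0$ and any $\xi'$, that

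$$\sum_{\zeta\in\xi'+\mathbb Z^{d-1}}|J(r\theta,r\zeta)|\le C(1+|\theta|)^{d-1}(r|\theta|)^{-(d-1)/2}.$$

The moment conditions, the rapid decay of $\hat\psi$, and $\eta\ge1$ give

$$|\hat\psi(\eta\theta)|\le C(\eta|\theta|)^{(d-1)/2}(1+|\theta|)^{-d-1}.$$

We multiply these estimates and sum over $\theta\in\xi_1+\mathbb Z$. By Poisson summation, the norm of the convolution is at most $C\eta^{(d+1)/2}r^{(d-1)/2}$.

The left side of (24) is at most this norm times $\sum_l\sigma_l(A)$. Therefore,

$$\sum_l\sigma_l(A)\ge2n\sigma,\qquad\text{where }\sigma=c\,(r/\eta)^{(d-1)/2}.$$

Since $A$ has at most $n$ rows, its singular values of size at least $\sigma$ sum to at least $n\sigma$. By the Cauchy–Schwarz inequality and (23), there are at least $cn\eta^{-d}$ of them. Inequality (4) for $G$ now gives $n+s\ge cn\eta^{-d}\log(r/\eta)$. Together with $s\ge n/2$, this proves the lower bound. □

## 6 Concluding summary

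For equal weights on a Cartesian grid and linear algorithms with bounded coefficients, we have shown that a convex shape can be filtered in $O(n)$ operations, independently of the radius, if and only if it is a rational polytope. In this setting, the restriction to polytopes in the method of Wadbro and Hägg (2015) is necessary, and so is a cost that grows with the number of vertices. Subtraction is not needed, so the loss of accuracy through cancellation can be avoided for nonnegative inputs. For curved shapes, the FFT is optimal up to a constant factor. For balls, this remains true when a boundary layer of fixed width is treated freely.

Our lower bounds do not cover algorithms in which both the coefficients and the cancellation are unbounded, comparison-based algorithms for max and min filters, or general nonuniform weights. For polytopes that are not rational, we have proved that the cost per element diverges but have not determined the rate. The constants have not been optimized, and we make no claims about running times at a given mesh size.
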